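# Unions of Subspaces of Unknown Codimension under Bounded Gaussian Anisotropy: Quasi-Polynomial Noiseless Recovery and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for robust subspace recovery search for normal vectors, which frees them from knowing the dimension of the subspace. Their guarantees for unknown codimension concern a single subspace and nearly uniform data. We study any number of subspaces of $\mathbb R^D$, of arbitrary unknown dimensions and in arbitrary relative position, when every data point is a centered Gaussian *with its own unknown covariance*. We assume that the inliers are noiseless, that each subspace carries a fraction at least $w$ of the data, and that the nonzero eigenvalues of all covariances, including those of the outliers, lie in $[1/\kappa,1]$. We recover all the subspaces exactly with $D^{O(\sqrt\kappa\log(2/w))}\,\mathrm{polylog}(2/\Delta)$ samples and real arithmetic operations, where $\Delta$ is the smallest distance between two subspaces. For every fixed $\kappa>1$, small $w$ and $D\gtrsim\log^2(1/w)$, we also prove that statistical query algorithms need complexity $D^{\Omega(\log(1/w))}$ merely to detect one hyperplane in this model.

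## 1 Introduction

Robust subspace recovery (RSR) asks for a linear subspace that contains part of a dataset. Subspace clustering asks for several such subspaces. Both problems are hardest when the subspaces have high relative dimension. They then intersect in almost all of their directions, and inner products between points say little about membership.

**The dual approach.** Dual Principal Component Pursuit (DPCP) addresses this regime by seeking a normal vector (Tsakiris & Vidal, 2018). Its continuous version is
$$\min_b\ \mathbb E\,|\langle b,x\rangle|\quad\text{s.t.}\quad\|b\|=1. \tag{1}$$

**DPCP for unknown codimension.** Giampouras, Haeffele & Vidal (2022) observed that the codimension need not be supplied. When inliers and outliers are uniformly distributed, subgradient runs on (1) from independent random starts converge to vectors that span the orthogonal complement. Their finite-sample analysis is a perturbation of this uniform case.

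**Anisotropic data and several subspaces.** Uniformity matters here. Suppose a hyperplane holds a fraction $w$ of the data, with variance at most 1 in every direction. Suppose the outliers are Gaussian, with variance 1 along the normal and $1/\kappa$ along another direction. Up to a common factor, (1) equals $1-w$ at the normal and is at most $(1-w)\kappa^{-1/2}+O(w)$ in the other direction. For any $\kappa>1$, the normal stops being a minimizer once $w$ is small. The same difficulty arises with several subspaces, since the points of each one are anisotropic outliers for the others.

**Contributions.** We determine the cost of this anisotropy. In our model (Assumption 1), each point is a centered Gaussian supported either on one of $K$ subspaces or on all of $\mathbb R^D$. Its covariance may change from point to point, subject to having eigenvalues in $[1/\kappa,1]$ on its support. Each subspace has probability at least $w$.

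1. We give an algorithm that recovers $K$, all the subspaces and hence their codimensions exactly, in time $D^{O(\sqrt\kappa\log(2/w))}\mathrm{polylog}(2/\Delta)$ (Theorem 7). The subspaces may intersect, be nested or nearly coincide. For bounded $\kappa$ and balanced weights, the exponent is $O(\log K)$.
2. We deduce a quasi-polynomial algorithm for noiseless mixtures of linear regressions whose components have different unknown covariances of bounded condition number (Corollary 8). The best worst-case bound known to us for that model is exponential in the number of components.
3. For every fixed $\kappa>1$, small $w$ and $D\gtrsim\log^2(1/w)$, we show that deciding whether a subspace is present has statistical query complexity $D^{\Theta(\log(1/w))}$ (Theorem 10). The lower bound holds for a single hyperplane, with covariances that vary between points.

The algorithm keeps the plan of Giampouras et al.: it finds one normal vector at a time, by independent random trials. It changes the objective and the way the objective is optimized.

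## 2 Related work

**Robust subspace recovery.** With uniform outliers, DPCP tolerates a number of outliers quadratic in the number of inliers (Zhu et al., 2018). With outliers that are only in general position, efficient methods need an inlier fraction above the relative dimension (Hardt & Moitra, 2013), which is close to one for a hyperplane. List-decoding methods accept arbitrary outliers (Raghavendra & Yau, 2020; Bakshi & Kothari, 2021), but resolving a single normal direction takes them time $D^{\mathrm{poly}(1/w)}$. Diakonikolas et al. (2021) prove a statistical query lower bound of that form for regression with arbitrary outliers. Our lower bound has to hold with far more restricted outliers.

**Unions of subspaces.** The algebraic method of Vidal, Ma & Sastry (2005) uses polynomials of degree $K$. The guarantees of Soltanolkotabi & Candès (2012) require small affinity between subspaces, which excludes high relative dimension. For *isotropic* Gaussians on hyperplanes, Chen, Li & Song (2020) obtained subexponential time and Diakonikolas & Kane (2020) quasi-polynomial time. Polynomial-time results now exist for mixtures of linear regressions (Diakonikolas & Kane, 2024; arXiv:2612.50967), and we claim no improvement for isotropic data.

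The algorithms of Diakonikolas & Kane subtract a known covariance to obtain moments of the parameters, which is not possible in our model. Li & Liang (2018) allow different covariances, at a cost exponential in $K^2$.

**Techniques.** Improving a candidate by random trials and checking its smallest residual variance is due to Li & Liang. Using the Fourier transform for the check is due to Chen, Li & Song. Lemma 2 is a variant of the rounding theorem of Barak, Kelner & Steurer (2015). Hiding a signal on an unknown set of coordinates follows the parity lower bound of Blum et al. (1994). The new ingredients are the two objectives of Section 3, their analysis in every codimension, and the Gaussian construction of Lemma 9.

## 3 A polynomial version of Dual Principal Component Pursuit

Let $\mathcal S_1,\dots,\mathcal S_K$ be distinct proper subspaces of $\mathbb R^D$, where $D\ge2$ and $K\ge0$, and put $\mathcal S_0=\mathbb R^D$. Write $P_k$ for the projector onto $\mathcal S_k$, $Q_k=I-P_k$, and $c_k$ for the codimension.

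**Assumption 1.** *The samples are i.i.d. Each is produced by drawing a label $\ell\in\{0,\dots,K\}$ and a matrix $\Sigma$ from an arbitrary joint law, and then $x\sim N(0,\Sigma)$. This law satisfies*
$$\kappa^{-1}P_\ell\preceq\Sigma\preceq P_\ell,\qquad \Pr(\ell=k)\ge w\quad(1\le k\le K).$$

Label 0 marks the outliers. Only $x$ is observed, and the bounds $\kappa,w$ are given. We set
$$L=\lceil\log(4/w)\rceil,\qquad \vartheta(b)=\min_{k\ge1}\|P_kb\|/\|b\|.$$
Throughout, $\epsilon$ is a sufficiently small absolute constant such that $1/\epsilon$ is an even integer.

We would like to maximize the probability that $b^\top\Sigma b=0$, and we replace its indicator by a polynomial. Let $a=\epsilon^2/\kappa$ and $n=\lceil a^{-1/2}\rceil$. Define the Fejér polynomial $\varphi$, of degree $n-1$, by
$$\varphi(\sin^2\alpha)=\frac{\sin^2(n\alpha)}{n^2\sin^2\alpha},$$
and put $h=\varphi^{2L}$. Since $0\le\varphi(y)\le\min(1,a/y)$ on $[0,1]$,
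$$h(0)=1,\qquad 0\le h(y)\le1,\qquad y\,h(y)\le3a\,h(y)+ae^{-L}\qquad(0\le y\le1). \tag{2}$$
The last inequality is trivial for $y\le3a$. For larger $y$ it follows from $yh(y)\le a\,3^{1-2L}$.

Write $h(y)=\sum_jh_jy^j$ and $H(y)=\sum_jh_jy^{2j}/(2j-1)!!$. Then $\mathbb EH(y)=h(\sigma^2)$ for $y\sim N(0,\sigma^2)$.

The first objective is used for initialization. For $B\in\mathbb R^{D\times r}$ with $B^\top B=I$, and $g$ uniform on the unit sphere of $\mathbb R^r$, it is
$$F_r(B)=\mathbb E\,H(\langle Bg,x\rangle)=\mathbb E\,h(g^\top B^\top\Sigma Bg). \tag{3}$$

The second improves a given vector $b$. For unit $z$ it is
$$F^b(z)=\mathbb E\Big[e^{-\langle b,x\rangle^2/2}H\big(\langle b+z,x\rangle/\sqrt2\big)\Big]=\mathbb E\,\frac{h(q_\Sigma(z))}{\sqrt{1+b^\top\Sigma b}}, \tag{4}$$
where $q_\Sigma$ is the quadratic polynomial
$$q_\Sigma(z)=\tfrac12\min_{\mu\in\mathbb R}\big[(b+z-\mu b)^\top\Sigma(b+z-\mu b)+\mu^2\big]. \tag{5}$$
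Identity (4) holds because the exponential weight turns $N(0,\Sigma)$ into $(1+b^\top\Sigma b)^{-1/2}$ times the Gaussian law with covariance $\Sigma-\Sigma bb^\top\Sigma/(1+b^\top\Sigma b)$.

We maximize these objectives through their sum-of-squares relaxations, regarding $z$ as a matrix $B$ with $r=1$. A *pseudo-expectation* of degree $t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $t$ in $B$. It maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the entries of $B^\top B-I$. For polynomials, $f\succeq0$ means that $f$ is a sum of squares plus such multiples. We use three standard facts:

- The relation $f\succeq0$ is preserved by sums and products.
- A quadratic that is nonnegative everywhere is a sum of squares.
- If $0\preceq q\preceq1$ and a univariate polynomial $f$ is nonnegative on $[0,1]$, then $f(q)\succeq0$ (the Markov–Lukács theorem).

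All certificates below have degree $O(\sqrt\kappa L)$, and we fix an even $t=O(\sqrt\kappa L)$ that accommodates them. Maximizing $\tilde{\mathbb E}F$ is then a semidefinite program of size $D^{O(t)}$. We count exact real operations. Following the usual convention, we treat such programs as solvable to a prescribed objective accuracy in polynomial time. We call $\tilde{\mathbb E}$ *good* for $F$ if $\tilde{\mathbb E}F\ge w/2$.

## 4 Recovering unions of subspaces of unknown codimension

We first work with the exact objectives (3) and (4), and then pass to samples. Assumption 1 is in force throughout. All proofs are in the Appendix.

### 4.1 Finding a normal vector in the continuous version

A good pseudo-expectation must be large on the term of some single covariance. The first lemma shows that a part of it, of mass at least $e^{-L}$, is then concentrated near the null space of that covariance.

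**Lemma 1.** *Let $q$ be a quadratic with $0\preceq q\preceq1$ and $\tilde{\mathbb E}h(q)\ge e^{-L}$. Then $\tilde{\mathbb E}'f=\tilde{\mathbb E}[h(q)f]/\tilde{\mathbb E}h(q)$ is a pseudo-expectation of lower degree, and*
$$\tilde{\mathbb E}'q\le4\epsilon^2/\kappa,\qquad \tilde{\mathbb E}y^s\ge e^{-L}(\tilde{\mathbb E}'y)^s$$
*for every polynomial $y$ of degree at most two and every even $s\le L/\epsilon^3$.*

The algorithm cannot compute $\tilde{\mathbb E}'$, since it does not know $q$. Random initialization finds this part instead. For a vector $Y$ of polynomials and independent standard Gaussian vectors $g_i$, let
$$v=\tilde{\mathbb E}\big[\langle g_1,Y\rangle\cdots\langle g_{s-1},Y\rangle\,Y\big],\qquad \mathrm{Round}_s(Y)=v/\|v\|.$$
Matrices are treated as vectors with the Frobenius norm.

**Lemma 2.** *Let the entries of $Y$ have degree at most two, with $\|Y\|^2=1$ modulo the constraints. Suppose $\tilde{\mathbb E}\langle Y,u\rangle^s\ge e^{-\gamma s}$ for a unit vector $u$, where $0<\gamma\le1/8$ and $2\le s\le L/\epsilon^3$. Then $\|\mathrm{Round}_s(Y)-u\|\le4\sqrt\gamma$ with probability at least $\gamma^4e^{-6s}$.*

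When the codimension is large, a pseudo-expectation can be spread over a whole normal space, so that no single normal vector satisfies the hypothesis of Lemma 2. This is why (3) has a matrix variable: the projector onto the normal space is a single point.

**Lemma 3.** *Let $K\ge1$ and $c=\max_kc_k$. Set $(r,s)=(c,L/\epsilon)$ if $c\ge L/\epsilon$, and $(r,s)=(1,L/\epsilon^3)$ otherwise. Then $\max F_r\ge w$. If $\tilde{\mathbb E}$ is good for $F_r$ and $\xi\sim N(0,I)$, then*
$$b=\mathrm{Round}_s(BB^\top/\sqrt r)\,\xi$$
*satisfies $\vartheta(b)\le1/10$ with probability $e^{-O(L)}$.*

The weight in (4) bounds the variance of $\langle b,x\rangle$ by one for every covariance, however long $b$ is. The same degree therefore suffices at every accuracy.

**Lemma 4.** *Suppose $\|b\|\ge9$ and $1-\epsilon\le\min_{k\ge1}\|P_kb\|\le1$. Then $\max F^b\ge w/\sqrt2$. If $\tilde{\mathbb E}$ is good for $F^b$, then $\hat z=\mathrm{Round}_{L/\epsilon}(z)$ satisfies $\vartheta(b+\hat z)\le\vartheta(b)/2$ with probability $e^{-O(L)}$.*

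**Remark.** *Neither lemma counts the covariances, and neither estimates them. This is why each point may have its own.*

### 4.2 Exact recovery in the discrete version

Let $\hat F$ be the objective obtained by replacing the expectation over $x$ in (3) or (4) by a sample mean.

**Lemma 5.** *Fix $r$ or $b$. With $D^{O(t)}/\delta$ samples, and with probability at least $1-\delta$, every pseudo-expectation satisfies $|\tilde{\mathbb E}\hat F-\tilde{\mathbb E}F|\le w/20$. In that event, if $\max F\ge w/\sqrt2$, then every maximizer of $\tilde{\mathbb E}\hat F$ to accuracy $w/20$ is good for $F$.*

Successful trials are recognized by the statistic
$$\Phi(b,\theta)=\mathbb E\cos\big(\sqrt L\,\langle b,x\rangle/\theta\big)=\mathbb E\exp\big(-L\,b^\top\Sigma b/(2\theta^2)\big). \tag{6}$$
A unit vector $b$ *passes at level $\theta$* if the sample mean of this statistic exceeds $2e^{-3L/2}$. Every estimate uses fresh samples.

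For unit $b$, the step $\mathrm{Halve}(b,\theta)$ returns $b$ with probability $1/2$. Otherwise it draws $\rho$ uniformly from $\{\theta(1-\epsilon)^j:0\le j\le1/\epsilon\}$, computes $\hat z$ from $\hat F^{b/\rho}$ as in Lemma 4, and returns $b/\rho+\hat z$, normalized.

> **Algorithm 1** (one normal vector, to accuracy $\eta$). Put $\theta_i=2^{-i}/10$. Carry out stages $i=0,1,\dots$, ending with the first $i$ for which $\theta_i\le\eta$. Stage $i$ repeats the following trial up to $De^{O(L\log2\kappa)}\log\big(\log(4/\eta)/\delta\big)$ times.
>
> 1. If $i=0$, draw $r$ uniformly from $\{1,\dots,D\}$, compute $b$ from $\hat F_r$ as in Lemma 3, normalize it, and set $\theta=\theta_0$. If $i>0$, take the vector accepted at stage $i-1$ and set $\theta=\theta_{i-1}$.
> 2. Repeat $\lceil\log_2(2\sqrt{3\kappa})\rceil$ times: $b\leftarrow\mathrm{Halve}(b,\theta)$ and $\theta\leftarrow\theta/2$.
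> 3. If $b$ passes at level $\theta_i/\sqrt{3\kappa}$, accept it and end the stage.
>
> Return "none" if some stage accepts nothing. Otherwise return the last accepted vector.

**Theorem 6.** *Under Assumption 1, let $\eta,\delta\in(0,1/2)$. Algorithm 1 uses $D^{O(\sqrt\kappa L)}\mathrm{poly}(\log(1/\eta),1/\delta)$ samples and time. With probability at least $1-\delta$, it returns "none" if $K=0$, and a unit vector with $\vartheta(b)\le\eta$ if $K\ge1$.*

An accurate normal vector separates the subspaces nearly orthogonal to it from the others. Repeating inside its orthogonal complement eventually isolates one subspace.

**Theorem 7.** *Suppose Assumption 1 holds and $\|P_k-P_l\|_2\ge\Delta$ for all $k\ne l$, where $0<\Delta\le1$. Given $\kappa$, $w$ and $\Delta$, an algorithm using*
$$D^{O(\sqrt\kappa\log(2/w))}\,\mathrm{polylog}(2/\Delta)$$
*samples and time outputs exactly $\{\mathcal S_1,\dots,\mathcal S_K\}$ with probability at least $0.99$.*

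Almost surely, the label of a point is that of the smallest subspace containing it. Theorem 7 therefore also gives exact clustering and exact outlier detection.

**Corollary 8.** *Let $x\sim N(0,\Sigma)$ and $y=A_\ell x$, where $(\ell,\Sigma)$ has an arbitrary joint law with $\kappa^{-1}I\preceq\Sigma\preceq I$, and each label has probability at least $w$. Suppose $\|A_k\|_2\le1$ and $\|A_k-A_l\|_2\ge\Delta$ for $k\ne l$. Then the matrices $A_k$ can be recovered exactly within the bound of Theorem 7, where $D$ is the dimension of $(x,y)$.*

## 5 A matching lower bound

A *statistical query* (SQ) algorithm submits Borel functions $\psi:\mathbb R^D\to[-1,1]$ and receives $\mathbb E\psi(x)$ up to an adversarial error, called the tolerance (Kearns, 1998). Algorithm 1 reads the data only through means of variables with second moment $D^{O(t)}$. After truncation, these are queries of tolerance $D^{-O(t)}$.

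We hide a hyperplane whose normal is supported on $m$ unknown coordinates. The outliers must cancel its effect on every small set of coordinates, while remaining a *positive* mixture of well-conditioned centered Gaussians.

Fix $\kappa>1$ and put $\lambda=\min(2,\kappa^{1/4})$. In any dimension, let $\mathcal C$ be the cone of finite positive mixtures of centered Gaussians with spectrum in $[\lambda^{-2},\lambda^2]$. Let $\nu$ be the law on $\mathbb R$ of a centered Gaussian whose variance is log-uniform on that interval.

**Lemma 9.** *Let $p\ge1$ and $m=\lceil8p/(1-1/\lambda)\rceil$. There are laws $\Gamma_v$ on $\mathbb R^m$, indexed by $v\in[1,2]^m$, and a number $A=e^{O_\kappa(p)}$, with the following properties.*

1. *$\Gamma_v$ is a mixture of centered Gaussians with support $v^\perp$ and nonzero eigenvalues in $[\lambda^{-2},\lambda^2]$.*
2. *For every set $T$ of at most $p$ coordinates, the marginal $\Gamma_{v,T}$ and the measure $A\nu^{\otimes T}-\Gamma_{v,T}$ both belong to $\mathcal C$.*
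3. *For uniform $v$ and every Borel $f$, $\ \mathbb E_v\int|f|\,d\Gamma_v\le A\|f\|_{L^2(\nu^{\otimes m})}$.*

The second property rests on the non-uniqueness of Gaussian mixtures. A rotation-invariant mixture of anisotropic Gaussians is also a mixture of isotropic ones. A law with independent coordinates can therefore contain correlated components, which are available to be subtracted.

**Theorem 10.** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. Let $w\le c_\kappa$, $D\ge c_\kappa^{-1}\log^2(1/w)$ and $N=D^{c_\kappa\log(1/w)}$. No SQ algorithm making at most $N$ queries of tolerance $1/N$ can decide, with probability $2/3$ on all laws satisfying Assumption 1, between $K=0$ and $K=1$ with $\mathcal S_1$ a hyperplane.*

In this range, Theorems 6 and 10 show that the SQ complexity of detection is $D^{\Theta(\log(1/w))}$. The restriction $\kappa>1$ is necessary. For $\kappa=1$, the mean of $\|x\|^2$ equals $D$ if $K=0$ and is at most $D-w$ otherwise.

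## 6 Conclusions

For noiseless Gaussian data of bounded condition number, searching for normal vectors recovers any union of subspaces in quasi-polynomial time. The number of subspaces, their codimensions and the covariances can all be unknown. Any fixed amount of anisotropy makes quasi-polynomial complexity necessary for SQ algorithms.

The results have limits. The algorithm is not practical, and it does not treat noisy or normalized points. The lower bound uses covariances that vary between points, so it leaves open the case of one covariance per subspace. We also do not know whether $\kappa$ must appear in the exponent.

## References

- A. Bakshi and P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*, 2021.
- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
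- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.
- I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
- I. Diakonikolas, D. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. *NeurIPS*, 2021.
- P. Giampouras, B. Haeffele and R. Vidal. Implicit bias of projected subgradient method gives provable robust recovery of subspaces of unknown codimension. *ICLR*, 2022.
- M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
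- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- *Learning mixtures of linear regressions in polynomial time.* arXiv:2612.50967.
- Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.
- P. Raghavendra and M. Yau. List decodable subspace recovery. *COLT*, 2020.
- M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.
- M. Tsakiris and R. Vidal. Dual principal component pursuit. *JMLR*, 2018.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis (GPCA). *IEEE TPAMI*, 2005.
- Z. Zhu, Y. Wang, D. Robinson, D. Naiman, R. Vidal and M. Tsakiris. Dual principal component pursuit: improved analysis and efficient algorithms. *NeurIPS*, 2018.

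## A Appendix

### A.1 Proof of Lemma 1

The polynomial $h(q)$ is a square, so $\tilde{\mathbb E}'$ is a pseudo-expectation. By (2) and the Markov–Lukács theorem, $q\,h(q)\preceq3a\,h(q)+ae^{-L}$. Applying $\tilde{\mathbb E}$ and dividing by $\tilde{\mathbb E}h(q)\ge e^{-L}$ gives $\tilde{\mathbb E}'q\le4a$.

Likewise $h(q)\preceq1$, and $y^s$ is a square. Hence $\tilde{\mathbb E}y^s\ge\tilde{\mathbb E}[h(q)y^s]\ge e^{-L}\tilde{\mathbb E}'y^s$. The difference between $y^s$ and its tangent line at $\tilde{\mathbb E}'y$ is a nonnegative univariate polynomial, hence a sum of squares. Thus $\tilde{\mathbb E}'y^s\ge(\tilde{\mathbb E}'y)^s$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal T=\tilde{\mathbb E}Y^{\otimes s}$, a symmetric tensor, and put
$$N_j=\big\langle\mathcal T,\big((I+uu^\top)^{\otimes j}\otimes I^{\otimes(s-j)}\big)\mathcal T\big\rangle .$$
Cauchy–Schwarz on each entry gives $0<N_0\le\tilde{\mathbb E}\|Y\|^{2s}=1$. Also $N_s\ge2^s\langle\mathcal T,u^{\otimes s}\rangle^2\ge(2e^{-2\gamma})^s$. So some $j<s$ has $N_{j+1}\ge(2-4\gamma)N_j$.

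Consider the shifted law under which $g_1,\dots,g_j\sim N(u,I)$ and the other $g_i$ are standard. Under this law,
$$\mathbb E\|v\|^2=N_j,\qquad \mathbb E\langle v,u\rangle^2=N_{j+1}-N_j\ge(1-4\gamma)N_j.$$
Hence $X=\langle v,u\rangle^2-(1-8\gamma)\|v\|^2$ has mean at least $4\gamma N_j$. The entries of $v$ are Gaussian polynomials of degree less than $s$, so hypercontractivity gives $\mathbb EX^2\le\mathbb E\|v\|^4\le9^sN_j^2$. Therefore $\Pr(X>0)\ge16\gamma^29^{-s}$.

The density of the shifted law relative to the standard one has second moment $e^j$. By Cauchy–Schwarz, $X>0$ has standard probability at least $256\gamma^481^{-s}e^{-s}$. Under the standard law $v$ is symmetric, so requiring $\langle v,u\rangle>0$ costs a factor of two. On the resulting event, $\|v/\|v\|-u\|^2\le16\gamma$. ∎

### A.3 Proof of Lemma 3

Choose the columns of $B$ in a normal space of dimension $c$. The terms of (3) with that label equal one and the others are nonnegative. So $\max F_r\ge w$.

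Let $\tilde{\mathbb E}$ be good. Then some covariance $\Sigma$, with label $k$, has $\mathbb E_g\tilde{\mathbb E}h(q_g)\ge w/2$, where $q_g=g^\top B^\top\Sigma Bg$. Since $0\preceq q_g\preceq1$, we have $\tilde{\mathbb E}h(q_g)\in[0,1]$. Hence $\tilde{\mathbb E}h(q_g)\ge w/4\ge e^{-L}$ on a set of $g$ of probability at least $e^{-L}$.

For such $g$, apply Lemma 1 to $y_g=\|Q_kBg\|^2\succeq1-\kappa q_g$. It gives $\tilde{\mathbb E}'y_g\ge1-4\epsilon^2$, and in particular $k\ne0$. Since $s\ge L/\epsilon$,
$$\tilde{\mathbb E}\,\mathbb E_g\,y_g^s\ge e^{-2L}(1-4\epsilon^2)^s\ge e^{-3\epsilon s}. \tag{7}$$
Put $Y=BB^\top/\sqrt r$. We claim that some matrix $u$ with $\|u\|_F=1$ and $P_ku=0$ satisfies $\tilde{\mathbb E}\langle Y,u\rangle^s\ge e^{-17\epsilon s}$.

*Case $r=1$.* Here $c_k\le c\le\epsilon^2s$. For $u_0$ uniform on the unit sphere of $\mathcal S_k^\perp$,
$$\mathbb E_{u_0}\langle B,u_0\rangle^{2s}=\|Q_kB\|^{2s}\prod_{j=0}^{s-1}\frac{1+2j}{c_k+2j}.$$
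The product is at least $\binom{s+c}{c}^{-1}\ge e^{-\epsilon s}$. By (7), the claim holds for some $u=u_0u_0^\top$.

*Case $r=c\ge s$.* Let $M=B^\top Q_kB$ and $y=\operatorname{tr}M/c$, so that $0\preceq y\preceq1$. The moment formula for a quadratic form on the sphere is
$$\mathbb E_g\,y_g^s=\frac{\sum_{\pi}2^{s-\#\pi}\prod_{\text{cycles }\zeta\text{ of }\pi}\operatorname{tr}M^{|\zeta|}}{c(c+2)\cdots(c+2s-2)},$$
where $\pi$ runs over permutations of $s$ elements and $\#\pi$ counts cycles.

Each $M^i$ has the form $VV^\top$, with $V=M^{i/2}$ or $V=M^{(i-1)/2}B^\top Q_k$. Modulo the constraints, $\operatorname{tr}M^i-\operatorname{tr}M^{i+1}=\|P_kBV\|_F^2$. Thus $0\preceq\operatorname{tr}M^i\preceq cy$ for $i\ge1$, and
$$\mathbb E_g\,y_g^s\preceq\prod_{j=0}^{s-1}\frac{cy+2j}{c+2j}\preceq e^{-4\epsilon s}+\Big(\frac y{1-12\epsilon}\Big)^s .$$
The second step is a univariate inequality on $[0,1]$, valid because the product is at most $e^{-(1-y)s/3}$. With (7) and $\epsilon s=L$, we get
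$$\tilde{\mathbb E}y^s\ge(1-12\epsilon)^s(e^{-3L}-e^{-4L})\ge e^{-17\epsilon s}.$$
For $u=Q_k/\sqrt{c_k}$ we have $\langle Y,u\rangle=y\sqrt{c/c_k}$, which proves the claim.

By Lemma 2, with probability $e^{-O(L)}$ the matrix $\hat Y=\mathrm{Round}_s(Y)$ satisfies $\|P_k\hat Y\|_F^2\le272\epsilon$. Then $b=\hat Y\xi$ has $\mathbb E\|P_kb\|^2\le272\epsilon$. The Paley–Zygmund inequality gives $\Pr(\|b\|^2\ge1/2)\ge1/12$. For small $\epsilon$, Markov's inequality now gives $\vartheta(b)\le1/10$ with conditional probability at least $1/24$. ∎

### A.4 Proof of Lemma 4

Take $k\ge1$ with $\|P_kb\|\le1$. Add a vector of $\mathcal S_k^\perp$ to $-P_kb$ to obtain a unit vector $z$. Every $\Sigma$ with label $k$ has $q_\Sigma(z)=0$ and $b^\top\Sigma b\le1$. So $F^b(z)\ge w/\sqrt2$.

Taking $\mu=1$ in (5) shows that $0\le2q_\Sigma(z)\le\|z\|^2+1$ for all $z$. Hence $0\preceq q_\Sigma\preceq1$. If $\tilde{\mathbb E}$ is good, some $\Sigma$ has $\tilde{\mathbb E}h(q_\Sigma)\ge w/2$. Let $k$ now denote its label, and put
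$$\sigma=\|P_kb\|\ge1-\epsilon,\qquad u=-P_kb/\sigma,\qquad y=\langle z,u\rangle.$$
Since $\Sigma\succeq uu^\top/\kappa$,
$$2\kappa\,q_\Sigma(z)\ge\min_\mu\big[(y-\sigma+\mu\sigma)^2+\mu^2\big]=\frac{(\sigma-y)^2}{1+\sigma^2}.$$
This inequality between quadratics holds for all $z$, so it holds under the $\tilde{\mathbb E}'$ of Lemma 1. It gives $|\sigma-\tilde{\mathbb E}'y|\le3\epsilon(1+\sigma)$.

Since $\tilde{\mathbb E}'y\le1$, we obtain $\sigma\le1+7\epsilon$ and $\tilde{\mathbb E}'y\ge1-7\epsilon$. In particular $k\ne0$, because $\|b\|\ge9$. For $s=L/\epsilon$, Lemma 1 gives $\tilde{\mathbb E}y^s\ge e^{-9\epsilon s}$.

By Lemma 2, $\|\hat z-u\|\le12\sqrt\epsilon$ with probability $e^{-O(L)}$. In that event,
$$\|P_k(b+\hat z)\|\le|1-\sigma|+12\sqrt\epsilon\le\tfrac14,\qquad\|b+\hat z\|\ge\tfrac89\|b\|.$$
Since $\vartheta(b)\ge(1-\epsilon)/\|b\|$, the lemma follows. ∎

### A.5 Proof of Lemma 5

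Since $|h|\le1$ on $[0,1]$, its coefficients satisfy $\sum_j|h_j|\le e^{O(t)}$. Given $\Sigma$, each coordinate of $x$ is Gaussian with variance at most one. After weighting as in (4), this is also true of $\langle b,x\rangle$. The squared weight is at most the weight.

By Hölder's inequality, a product of $2j$ such variables, multiplied by the weight in the case of (4), has second moment at most $(4j-1)!!\le e^{O(j)}((2j-1)!!)^2$. So each of the $D^{O(t)}$ coefficients of $F$ is the mean of a variable with second moment $D^{O(t)}$, uniformly in $b$.

By Markov's inequality, $D^{O(t)}/\delta$ samples make the sum of the absolute coefficient errors at most $w/20$, with probability $1-\delta$. Every pseudo-moment has absolute value at most one, which proves the first assertion. The second follows from $1/\sqrt2-3/20>1/2$. ∎

### A.6 Proof of Theorem 6

Take enough samples that, with probability $1-\delta/2$, every use of Lemma 5 succeeds and every estimate of (6) has error less than $e^{-3L/2}$.

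If $\vartheta(b)\le\theta$, then $\Phi(b,\theta)\ge we^{-L/2}\ge4e^{-3L/2}$, so $b$ passes at level $\theta$. If $\|P_kb\|\ge\sqrt{3\kappa}\,\theta$ for all $k\ge0$, then $\Phi(b,\theta)\le e^{-3L/2}$, so $b$ fails. Thus a vector accepted at stage $i$ has $\|P_kb\|<\theta_i$ for some $k$, and necessarily $k\ge1$. This settles the case $K=0$ and shows that any returned vector is correct.

Now let $K\ge1$ and $\vartheta(b)\le\theta\le1/10$. Either $\vartheta(b)\le\theta/2$ already, or one of the $O(1)$ values of $\rho$ makes $b/\rho$ satisfy the hypotheses of Lemma 4. In both cases $\mathrm{Halve}(b,\theta)$ returns a vector with $\vartheta\le\theta/2$ with probability $e^{-O(L)}$.

The value of $r$ required by Lemma 3 is drawn with probability $1/D$. So each trial of stage $i$ reaches $\vartheta(b)\le\theta_i/\sqrt{3\kappa}$ with probability at least $D^{-1}e^{-O(L\log2\kappa)}$. With the stated number of trials, all stages succeed with probability $1-\delta/2$. The total cost is as claimed because $\log2\kappa=O(\sqrt\kappa)$. ∎

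### A.7 Proofs of Theorem 7 and Corollary 8

Mix the data equally with $N(0,I)$ and halve $w$. Label 0 then also has probability at least $w$. Put $R=\lceil10^4D/w^2\rceil$ and $\eta=\Delta D^{-C\sqrt\kappa L}$, where $C$ is a large constant.

*The procedure.* We find the subspaces one at a time, discarding all points that lie in a subspace already found. Each search starts with $E=\mathbb R^D$ and an empty list of tests.

While $E\ne\{0\}$, run Algorithm 1 in $E$ on the projections $P_Ex$ of the points that pass all tests. Use parameters $2\kappa$ and $w$, accuracy $\eta^{3R+1}$, and failure probability $1/R$. If it returns $b$, draw $j$ uniformly from $\{1,\dots,R\}$, add the test $|\langle b,x\rangle|\le\eta^{3j}$, and replace $E$ by $E\cap b^\perp$. If it returns "none", end the search.

If the search ends with $E=\mathbb R^D$, stop. Otherwise output the span of $D$ points that pass all tests, and start a new search.

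*An idealized process.* Let $J$ be the set of labels not yet found that satisfy $\|P_kb\|\le\eta^{3j+1}$ for every test $(b,j)$ of the current search. Suppose first that the tests accept exactly the labels in $J$.

The vectors $b$ form an orthonormal basis of $E^\perp$, so
$$\|(I-P_E)P_k\|_2\le\sqrt D\,\eta\qquad(k\in J). \tag{8}$$
Hence a covariance with label $k\in J$ projects to one with support $P_E\mathcal S_k$ and nonzero eigenvalues in $[1/(2\kappa),1]$. Merge labels with equal images, and regard those with image $E$ as outliers. The projected data then satisfy Assumption 1, so Theorem 6 applies.

For $b\in E$, the norm $\|P_kb\|$ is at most the norm of the projection of $b$ onto $P_E\mathcal S_k$. Therefore $J$ remains nonempty after each new test.

A search ends only when $P_E\mathcal S_k=E$ for all $k\in J$. If $E=\mathbb R^D$, no proper subspace remains. Otherwise, (8) shows that each such $\mathcal S_k$ has the dimension of $E$, and that $\|P_k-P_E\|_2\le\sqrt D\eta<\Delta/2$. So $J=\{k\}$ for a single $k\ge1$, and $D$ accepted points span $\mathcal S_k$ almost surely.

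Any unfound $\mathcal S_l\subsetneq\mathcal S_k$ would also have its label in $J$, so there is none. Discarding the points of $\mathcal S_k$ therefore removes exactly one more label, almost surely.

*Errors.* There are at most $(K+1)D\le D/w$ calls to Algorithm 1. The intervals $(\eta^{3j+1},\eta^{3j-1})$ are disjoint, so the chosen one contains some $\|P_kb\|$ with probability at most $K/R$. These events and the failures of Algorithm 1 have total probability at most $10^{-4}$.

Outside these events, a test errs on a given point with probability at most $\sqrt\kappa\,\eta$. Indeed, the standard deviation of $\langle b,x\rangle$ is either at most $\eta^{3j+1}$ or at least $\eta^{3j-1}/\sqrt\kappa$.

The idealized process accepts each point with probability at least $w$. So, with probability $0.999$, it draws at most $n_0=D^{O(\sqrt\kappa L)}\mathrm{polylog}(1/\eta)$ points, where the implied constants do not depend on $C$. For large $C$ we have $n_0D\sqrt\kappa\,\eta\le10^{-3}$. The real and idealized processes agree until a test errs, which proves the theorem. ∎

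For Corollary 8, the vector $(x,y)/\sqrt2$ satisfies Assumption 1 with parameter $2\kappa$, where $\mathcal S_k$ is the graph of $A_k$. For unit $x$, the vector $(x,A_kx)$ has norm at most $\sqrt2$ and lies at distance at least $\|(A_k-A_l)x\|/\sqrt2$ from $\mathcal S_l$. So $\|P_k-P_l\|_2\ge\Delta/2$, and Theorem 7 applies. ∎

### A.8 Proof of Lemma 9

We use one identity. If a finite measure $\omega$ on positive semidefinite matrices is invariant under orthogonal conjugation, then
$$\int N(0,W)\,d\omega(W)=\int N(0,W_{11}I)\,d\omega(W). \tag{9}$$
Indeed, $z^\top Wz$ and $\|z\|^2W_{11}$ have the same distribution under $\omega$, so the Fourier transforms agree.

Let $G$ be diagonal, with independent entries log-uniform on $[1,\lambda]$. Put $u=G^{1/2}v/\|G^{1/2}v\|$ and $\Pi=I-uu^\top$. Let $W$ be the empirical second moment matrix of $n_1$ independent vectors from $N(0,\Pi)$, conditioned, given $G$, on
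$$\lambda^{-1}\Pi\preceq W\preceq\lambda\Pi.$$
For a suitable $n_1=O_\kappa(m)$, this event has probability at least $1/2$ (Vershynin, 2010, Corollary 5.35). Define $\Gamma_v$ as the mixture of the laws $N(0,G^{1/2}WG^{1/2})$.

*Property 1.* The covariance has null space $\mathbb Rv$. The nonzero eigenvalues of $G^{1/2}\Pi G^{1/2}$ are those of $\Pi G\Pi$, which lie in $[1,\lambda]$. So those of the covariance lie in $[\lambda^{-1},\lambda^2]$.

*Property 2.* Each $u_i^2$ is at most $8/m$, so $\|u_T\|^2\le1-1/\lambda$. Hence the principal submatrix $W_T$ has spectrum in $[\lambda^{-2},\lambda]$, and $\Gamma_{v,T}\in\mathcal C$.

Let $\omega$ be the law of the empirical second moment matrix of $n_1$ *standard* Gaussian vectors in $\mathbb R^T$, restricted to matrices with spectrum in $[\lambda^{-2},\lambda]$. The density of $N(0,I-u_Tu_T^\top)$ relative to $N(0,I)$ is at most $\sqrt2$. So, given $G$, the law of $W_T$ is at most $2^{1+n_1/2}\omega$. It follows that $2^{1+n_1/2}\bar\Gamma-\Gamma_{v,T}\in\mathcal C$, where
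$$\bar\Gamma=\mathbb E_G\int N(0,G_T^{1/2}WG_T^{1/2})\,d\omega(W)=\mathbb E_G\int N(0,W_{11}G_T)\,d\omega(W)$$
by (9).

The logarithms of the diagonal entries of $W_{11}G_T$ lie in $[-2\log\lambda,2\log\lambda]$ and have joint density at most $(\log\lambda)^{-|T|}$. For $\nu^{\otimes T}$, the corresponding density is $(4\log\lambda)^{-|T|}$ on the same cube. Thus $4^{|T|}\nu^{\otimes T}-\bar\Gamma\in\mathcal C$. Property 2 follows for any $A\ge2^{1+n_1/2}4^p$.

*Property 3.* Apply (9) inside $u^\perp$. It shows that $\Gamma_v$ is the law of $(\tau G)^{1/2}\xi$, where $\xi\sim N(0,\Pi)$ and $\tau\in[\lambda^{-1},\lambda]$ is independent of $(G,v,\xi)$.

Given $G$, the vector $G^{1/2}v$ has density at most one and lies in $[1,4]^m$. Its law is therefore at most $e^{O(m)}N(0,I)$. So the law of $u$ is at most $e^{O(m)}$ times the uniform law on the sphere.

For uniform $u$, the vector $\xi$ is rotation invariant and its norm has law $\chi_{m-1}$. Its density relative to $N(0,I_m)$ is proportional to $1/\|x\|$, and has second moment at most $m/(m-2)\le2$. By Cauchy–Schwarz,
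$$\mathbb E_v\int|f|\,d\Gamma_v\le e^{O(m)}\Big(\mathbb E_{\tau,G}\int f^2\,dN(0,\tau G)\Big)^{1/2}.$$
As in Property 2, the mixture of the laws $N(0,\tau G)$ is at most $4^m\nu^{\otimes m}$. Enlarging $A$ completes the proof. ∎

### A.9 Proof of Theorem 10

Let $p=\lfloor c'\log(1/w)\rfloor$, where $c'=c'(\kappa)$ is small enough that $w\,3^mA\le1$. We construct covariances with nonzero eigenvalues in $[\lambda^{-2},\lambda^2]$. Dividing the data by $\lambda$ then gives Assumption 1, since $\lambda^4\le\kappa$.

The instance with $K=0$ is $\mathbb P_0=\nu^{\otimes D}$. For the other instance, choose a set $\Omega$ of $m$ coordinates and $v\in[1,2]^\Omega$ uniformly at random. For $T\subseteq\Omega$, let $\Gamma^T=\Gamma_{v,T}\otimes\nu^{\otimes T^c}$, a law on $\mathbb R^D$. Define
$$\Xi=\sum_{U\subseteq\Omega,\ |U|\le p}\ \sum_{T\subseteq U}(-1)^{|U\setminus T|}\,\Gamma^T,\qquad \mathbb P_{\Omega,v}=w\,\Gamma^\Omega+(\mathbb P_0-w\,\Xi).$$
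The signed measure $\Xi$ has total mass one and at most $3^m$ terms. By Property 2, $\mathbb P_0-w\Xi$ belongs to $\mathcal C$, and it has mass $1-w$. By Property 1, $\mathbb P_{\Omega,v}$ is therefore an admissible law with the single hyperplane $v^\perp$.

Fix a query $\psi$. Let $\psi=\sum_U\psi_U$ be its Hoeffding decomposition under $\mathbb P_0$, defined pointwise by integrating out coordinates. The terms are orthogonal, $\psi_U$ depends only on $x_U$, and $\psi_U$ integrates to zero in each coordinate of $U$. Hence $\int\psi\,d\Gamma^T=\sum_{U\subseteq T}\int\psi_U\,d\Gamma_v$. Möbius inversion gives
$$\int\psi\,d\mathbb P_{\Omega,v}-\int\psi\,d\mathbb P_0=w\int f_\Omega\,d\Gamma_v,\qquad f_\Omega=\sum_{U\subseteq\Omega,\ |U|>p}\psi_U .$$

Since $\Pr(U\subseteq\Omega)\le(m/D)^{|U|}$, orthogonality gives $\mathbb E_\Omega\|f_\Omega\|_{L^2}^2\le(m/D)^p$. By Property 3,
$$\mathbb E_{\Omega,v}\Big|\int\psi\,d\mathbb P_{\Omega,v}-\int\psi\,d\mathbb P_0\Big|\le A\,(m/D)^{p/2}\le D^{-p/4}.$$
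The last step uses $A^{2/p}m=O_\kappa(\log(1/w))\le\sqrt D$, which holds when $c_\kappa$ is small.

Run the algorithm with every query answered by its mean under $\mathbb P_0$. Its queries are then independent of $(\Omega,v)$. Choose $c_\kappa$ so that $N\le D^{p/12}$ and $D^{-p/12}<1/3$. By Markov's inequality and a union bound, all these answers are also valid for $\mathbb P_{\Omega,v}$, except with probability at most $N^2D^{-p/4}<1/3$.

If the algorithm reports $K=0$ on $\mathbb P_0$ with probability at least $2/3$, it therefore does so with probability greater than $1/3$ on some $\mathbb P_{\Omega,v}$. ∎
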